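# A SHORT PROOF OF THE LOCAL RATE OF HEAVY BALL ITERATIVE HARD THRESHOLDING FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the local convergence rate of Heavy Ball iterative hard thresholding and of its optimality, stated by Vu and Raich as their main theorem. Read literally, that theorem is false and needs two corrections. The error bound at rate $\rho$ is $Ck\rho^k$ rather than $C\rho^k$, and the largest eigenvalue must be taken on the tangent space at the solution. We prove the corrected theorem under the original hypothesis, show that both corrections are necessary, and determine exactly when the original step sizes attain the stated rate and when that rate is optimal. The proof rests on the orthogonality relations of the truncated SVD and one scalar recurrence.

**Index Terms**— Matrix completion, iterative hard thresholding, Heavy Ball method, truncated SVD.

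## 1. INTRODUCTION

In low-rank matrix completion, one observes an $m\times n$ matrix $M$ of rank $r$ on a set $\mathcal S$ of positions and seeks the other entries. Candès and Recht [1] gave recovery guarantees for a convex relaxation. Iterative hard thresholding (IHT) [2] instead keeps the rank constraint and follows each gradient step by a truncated singular value decomposition (SVD).

Chunikhina, Raich and Nguyen [3] found the local rate of IHT with unit step size. Vu and Raich [4] added Polyak's Heavy Ball (HB) momentum [5] and stated an accelerated rate, optimal among fixed step sizes. Later analyses of plain IHT [6] and of its Nesterov variant [7] express the rate through the sampling operator on the tangent space at $M$, as we do here.

The established route to such results has three stages. First, the truncated SVD is linearized, using singular subspace perturbation theory [8] or the smoothness of projections onto manifolds [9]. Second, consecutive errors are stacked, and the spectral radius of the resulting block matrix is computed and minimized over the step sizes [5, 7]. Third, a stability theorem [5] transfers the rate to the nonlinear iteration, with an arbitrarily small loss. Our comparison is with these arguments, since the proofs of [4] are in a separate online appendix that we have not consulted.

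In this note, each stage is replaced by a few lines of direct calculation. The linearization follows from the orthogonality of a truncated SVD to its residual. Convergence follows from $|\sin k\varphi|\le k|\sin\varphi|$ and one induction. Optimality follows from evaluating a quadratic at $1$. No subspace perturbation theory, block matrix or stability theorem is needed, and the resulting bound has the exact order in $k$ and explicit constants.

The scalar ingredients are known from the quadratic case. These are the Chebyshev form of the HB iterates (see [10, Theorem B.2]), the factor $k$ caused by a double root [11], and the bounding of roots through the value of a polynomial at $1$, which we take from Arjevani, Shalev-Shwartz and Shamir [12]. The induction is the usual variation-of-constants argument. Our contributions are the short linearization, the treatment of the non-symmetric linear part, and the corrected statement.

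## 2. NOTATIONS

Assume $r\ge1$ and $s=|\mathcal S|<mn$. Write $M=U_1\Sigma_1V_1^T$ for the compact SVD and $\sigma_r>0$ for its smallest singular value. Complete $U_1,V_1$ to orthogonal matrices $[U_1\ U_2]$ and $[V_1\ V_2]$. We use $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for operator norms.

The matrix $X_{\mathcal S}$ agrees with $X$ on $\mathcal S$ and vanishes on the complement $\mathcal S^c$. The matrix $\mathcal P_r(X)$ consists of the $r$ leading terms of an SVD of $X$, with ties broken arbitrarily. The tangent space at $M$ is
$$\mathcal T=\{X: U_2^TXV_2=0\},\qquad d=\dim\mathcal T=r(m+n-r).$$
The orthogonal projections onto $\mathcal T^\perp$ and $\mathcal T$ are $\Pi^\perp X=U_2U_2^TXV_2V_2^T$ and $\Pi=I-\Pi^\perp$.

Besides the SVD and the spectral theorem, we use two textbook facts. The matrix $\mathcal P_r(X)$ is a nearest matrix of rank at most $r$ to $X$ (Eckart–Young), and $\sigma_r(M+\Delta)\ge\sigma_r-\|\Delta\|$ (Weyl).

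## 3. BACKGROUND

HB-IHT starts from $X^{(0)}=X^{(1)}$ and iterates
$$X^{(k+1)}=\mathcal P_r\big(X^{(k)}-\alpha[X^{(k)}-M]_{\mathcal S}\big)+\beta\big(X^{(k)}-X^{(k-1)}\big).\tag{1}$$
As in the theorems of [4], the starting point ranges over a neighborhood of $M$. Put $E_k=X^{(k)}-M$. We call a sequence $(c_k)$ a *local bound* if there is $\delta>0$ such that
$$\|E_0\|\le\delta\quad\Longrightarrow\quad\|E_k\|\le c_k\|E_0\|\ \text{ for all }k\ge1.$$
The *local rate* is the infimum of all $\theta>0$ for which $C\theta^k$ is a local bound for some $C$.

Let $H$ be the operator $Z\mapsto[\Pi^\perp Z]_{\mathcal S^c}$ on matrices supported on $\mathcal S^c$; in [4] it is written with Kronecker products. Let $\mu$ and $L$ be its smallest and largest eigenvalues. For $\ell\ge\mu>0$, Polyak's parameters are
$$\rho_\ell=1-\frac{2\sqrt\mu}{\sqrt\ell+\sqrt\mu},\qquad \alpha_\ell=\Big(\frac{2}{\sqrt\ell+\sqrt\mu}\Big)^2,\qquad\beta_\ell=\rho_\ell^2 .$$
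The number $\rho_\ell\in[0,1)$ increases strictly with $\ell$, and
$$\alpha_\ell\,\mu=(1-\rho_\ell)^2,\qquad\alpha_\ell\,\ell=(1+\rho_\ell)^2.\tag{2}$$

**Claim 1.** *(Rephrased from [4, Theorem 4]) Suppose $\mu>0$. With step sizes $\alpha_L,\beta_L$, iteration (1) has local rate $\rho_L$ and a local bound $C\rho_L^k$. No fixed step sizes give a smaller rate.*

## 4. MAIN RESULTS

Iteration (1) is governed by the operator
$$A:\mathcal T\to\mathcal T,\qquad AX=\Pi(X_{\mathcal S}).$$
To compare it with $H$, let $G$ map $X\in\mathcal T$ to $X_{\mathcal S^c}$. Its adjoint is the restriction of $\Pi$ to matrices supported on $\mathcal S^c$, so
$$A=I-G^*G,\qquad H=I-GG^*.\tag{3}$$
Hence $A$ is self-adjoint, and its smallest eigenvalue is $1-\|G\|_2^2=\mu$. Its largest eigenvalue, denoted $L_*$, is at most $1$ and may differ from $L$.

**Theorem 1.** *Suppose $\mu>0$.*

*(a) For every $\ell\ge L_*$, iteration (1) with step sizes $\alpha_\ell,\beta_\ell$ has local rate exactly $\rho=\rho_\ell$. If $\rho>0$, there are $C,\delta>0$ such that $\|X^{(0)}-M\|\le\delta$ implies*
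$$\|X^{(k)}-M\|\le Ck\rho^k\,\|X^{(0)}-M\|\qquad(k\ge1),$$
*and every local bound satisfies $c_k\ge(1-\rho)k\rho^{k-1}$.*

*(b) No fixed real $\alpha,\beta$ give a local rate below $\rho_{L_*}$. Thus $\alpha_{L_*},\beta_{L_*}$ are optimal.*

Before proving the theorem, we record how it settles each part of Claim 1.

**Corollary 1.** *Suppose $\mu>0$. If $mn-s\ge d$ or $L=1$, then $\alpha_L,\beta_L$ give local rate $\rho_L$. This rate is optimal if and only if $L=L_*$, and when $\rho_L>0$ the best local bound has order $k\rho_L^k$. If instead $mn-s<d$ and $L<1$, no fixed step sizes attain the rate $\rho_L$.*

*Proof.* We use (3). If $mn-s>d$, then $GG^*$ is singular, so $L=1$. Whenever $L=1$, we have $L\ge L_*$. If $mn-s=d$, then $G$ is square, so $L=L_*$. In the remaining case $G^*G$ is singular, so $L_*=1>L$. Now apply Theorem 1. ∎

The inequality $mn-s>d$ is the condition $p+q>1$ of [4, Section 4.2], and it holds in the experiment of that paper. The rate stated in [4] is therefore correct in the regime its authors had in view.

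### 4.1. Linearization

The following estimate appears in [8] with the constant $4(1+\sqrt2)$ in place of $4$.

**Lemma 1.** *For every $\Delta\in\mathbb R^{m\times n}$,*
$$\|\mathcal P_r(M+\Delta)-M-\Pi\Delta\|\le4\|\Delta\|^2/\sigma_r .$$

*Proof.* Put $X=M+\Delta$, $Y=\mathcal P_r(X)$ and $R=X-Y$. By Eckart–Young, $\|R\|\le\|\Delta\|$. With $Y^\dagger$ the pseudoinverse, the SVD of $X$ gives
$$Y^TR=0,\qquad RY^T=0,\qquad Y=XY^\dagger X .$$
Since $\Pi^\perp M=0$, the matrix to be bounded is
$$Q=\Pi^\perp\Delta-R=\Pi^\perp Y-\Pi R .$$
The first form gives $\|Q\|\le2\|\Delta\|$, so we may assume $\|\Delta\|\le\sigma_r/2$. Then $\|Y^\dagger\|_2\le2/\sigma_r$ by Weyl. The second form gives
$$\|Q\|^2\le\|U_2^TYV_2\|^2+\|U_1^TR\|^2+\|RV_1\|^2 .$$
Each of these three norms is at most $2\|\Delta\|^2/\sigma_r$. For the first, $U_2^TYV_2=U_2^T\Delta Y^\dagger\Delta V_2$. For the second, $M=Y+(R-\Delta)$ gives
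$$\sigma_r\|U_1^TR\|\le\|M^TR\|=\|(R-\Delta)^TR\|\le2\|\Delta\|^2 .$$
The third follows in the same way from $RM^T$. Finally, $2\sqrt3<4$. ∎

Define $BE=\Pi(E-\alpha E_{\mathcal S})$, and put $a=1+|\alpha|$ and $K=4a^2/\sigma_r$. Lemma 1 turns (1) into
$$E_{k+1}=(B+\beta I)E_k-\beta E_{k-1}+Q_k,\qquad\|Q_k\|\le K\|E_k\|^2.\tag{4}$$
The operator $B$ satisfies $\|B\|_2\le a$. It need not be self-adjoint, but it maps into $\mathcal T$, and on $\mathcal T$ it equals the self-adjoint operator $I-\alpha A$.

### 4.2. Convergence

Take $\alpha=\alpha_\ell$ and $\beta=\rho^2$, where $\ell\ge L_*$ and $\rho=\rho_\ell$. Assume first that $\rho>0$. Define polynomials by
$$p_0=0,\qquad p_1=1,\qquad p_{k+1}(t)=(t+\beta)p_k(t)-\beta p_{k-1}(t).$$
By induction, (4) gives, for $k\ge1$,
$$E_k=p_k(B)E_1-\beta p_{k-1}(B)E_0+\sum_{j=1}^{k-1}p_{k-j}(B)Q_j .\tag{5}$$

**Lemma 2.** *With $c=5a/\rho^2$, we have $\|p_k(B)\|_2\le ck\rho^k$ for all $k\ge0$.*

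*Proof.* If $|t+\beta|\le2\rho$, write $t+\beta=2\rho\cos\varphi$. The recurrence gives
$$p_k(t)=\rho^{k-1}\frac{\sin k\varphi}{\sin\varphi},\qquad\text{so}\qquad|p_k(t)|\le k\rho^{k-1},\tag{6}$$
with the endpoints covered by continuity. This applies to $t=0$ and, by (2), to every eigenvalue $b$ of $I-\alpha A$.

Write $p_k(t)=p_k(0)+g_k(t)\,t$ with $g_k$ a polynomial. Since $B$ maps into $\mathcal T$,
$$p_k(B)=p_k(0)I+g_k(I-\alpha A)\,B .$$
By the spectral theorem, it suffices to show that $|g_k(b)|\le4k\rho^{k-2}$ for each $b$. For $|b|\ge\rho/2$, this is immediate from (6). For $|b|<\rho/2$, it follows from the mean value theorem: on $|t|\le\rho/2$ we have $|\cos\varphi|\le3/4$, so
$$|p_k'(t)|=\frac{\rho^{k-2}}{2\sin^2\varphi}\,\Big|k\cos k\varphi-\cos\varphi\,\frac{\sin k\varphi}{\sin\varphi}\Big|\le\frac{16}{7}k\rho^{k-2}.\qquad∎$$

*Proof of the upper bound in Theorem 1(a).* Define $\delta>0$ by $9c^2K\delta\sum_{j\ge1}j^2\rho^j=1$, and let $\varepsilon=\|E_0\|=\|E_1\|\le\delta$. Let $k\ge1$ and suppose that $\|E_j\|\le3cj\rho^j\varepsilon$ for $1\le j<k$. Then (5) and Lemma 2 give
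$$\|E_k\|\le2ck\rho^k\varepsilon+\sum_{j=1}^{k-1}ck\rho^{k-j}K(3cj\rho^j\varepsilon)^2\le3ck\rho^k\varepsilon .$$
By induction the bound holds with $C=3c$, so the local rate is at most $\rho$.

If $\rho=0$, then $\beta=0$ and $\alpha A=I$, so $B^2=0$. Near $M$, (4) gives $E_{k+1}=O(\|E_k\|)$ and $E_{k+2}=BQ_k+Q_{k+1}=O(\|E_k\|^2)$. Hence the local rate is $0$. ∎

### 4.3. Optimality

Now let $\alpha,\beta$ be arbitrary real numbers. Take $D\in\mathcal T$ with $AD=\lambda D$ and $\|D\|=1$, and start from $E_0=E_1=\varepsilon D$. For each fixed $k$, induction in (4) gives $E_k=\varepsilon x_kD+O(\varepsilon^2)$, where
$$x_0=x_1=1,\qquad x_{k+1}=(1+\beta-\alpha\lambda)x_k-\beta x_{k-1}.\tag{7}$$
Letting $\varepsilon\to0$ shows that every local bound satisfies $c_k\ge|x_k|$.

*Proof of the lower bound in Theorem 1(a).* Let $\rho>0$ and take $\lambda=\mu$. By (2), the recurrence is $x_{k+1}=2\rho x_k-\rho^2x_{k-1}$, so
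$$x_k=\rho^k+(1-\rho)k\rho^{k-1}.$$
This gives the stated inequality and shows that the local rate is at least $\rho$. ∎

*Proof of Theorem 1(b).* Suppose $C\theta^k$ is a local bound with $0<\theta<1$. Then $\alpha\ne0$, since otherwise $x_k\equiv1$. Let $z,w\in\mathbb C$ be the characteristic roots of (7), so that $z+w=1+\beta-\alpha\lambda$ and $zw=\beta$. Then
$$(1-z)(1-w)=\alpha\lambda\ne0,\qquad x_{k+1}-wx_k=(1-w)z^k .$$
Since $x_k=O(\theta^k)$, we get $|z|\le\theta$, and by symmetry $|w|\le\theta$. Therefore
$$(1-\theta)^2\le|\alpha|\lambda\le(1+\theta)^2 .$$
Taking $\lambda=\mu$ and $\lambda=L_*$ gives $\sqrt{L_*/\mu}\le(1+\theta)/(1-\theta)$, which is $\theta\ge\rho_{L_*}$. ∎

## 5. EXAMPLES

Theorem 1(a) shows that the factor $k$ cannot be removed. The first two examples show that $L$ cannot replace $L_*$, and the third identifies an iteration for which $L$ is the right constant.

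**The original step sizes can diverge.** Let $M$ be the $2\times2$ all-ones matrix, with only the entry $(2,2)$ missing. Then $\mu=L=1/4$, so $\alpha_L=4$ and $\beta_L=0$. Let $D$ have first row $(1,1)$ and second row $(0,0)$. It is supported on $\mathcal S$, and $M+tD$ has rank one for every $t$. Starting from $M+\varepsilon D$, the iterates are therefore exactly
$$X^{(k)}=M+(-3)^{k-1}\varepsilon D\qquad(k\ge1).$$

**They can converge without being optimal.** Let $M$ be the $4\times4$ all-ones matrix and $\mathcal S=\{(i,j):j-i\equiv0\text{ or }1\pmod4\}$. Here $\mathcal T$ consists of the matrices $(u_i+v_j)$. Both $\mathcal S$ and $\mathcal S^c$ form a cycle through all eight rows and columns, so a tangent matrix vanishing on either set is zero. As $\langle AX,X\rangle=\|X_{\mathcal S}\|^2$, this gives $0<\mu\le L_*<1$. But $mn-s=8>7=d$, so $L=1$ and $\rho_{L_*}<\rho_L$.

**A variant governed by $H$.** Start from a matrix that agrees with $M$ on $\mathcal S$, and update only the missing entries:
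$$X^{(k+1)}=X^{(k)}-\alpha\big[X^{(k)}-\mathcal P_r(X^{(k)})\big]_{\mathcal S^c}+\beta\big(X^{(k)}-X^{(k-1)}\big).$$
The errors are supported on $\mathcal S^c$, and by Lemma 1 they satisfy (4) with $B=I-\alpha H$. Sections 4.2 and 4.3 then apply with $H$ in place of $A$. For this iteration, $\alpha_L,\beta_L$ give the optimal local rate $\rho_L$ whenever $\mu>0$.

## 6. CONCLUSION AND FUTURE WORK

Under the single assumption $\mu>0$, the optimal local rate of HB-IHT is $1-2\sqrt\mu/(\sqrt{L_*}+\sqrt\mu)$. One elementary estimate for the truncated SVD and one scalar recurrence yield this rate, its optimality, and the exact order of the error. For $\rho>0$, the constants $C$ and $\delta$ depend only on $\alpha$, $\rho$ and $\sigma_r$. We have not optimized them, and we do not address when the iterates started at $M_{\mathcal S}$ enter the neighborhood of convergence.
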